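# The Complexity of Learning Symbolic NetKAT Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic NetKAT automata are compact models of packet-switched networks. Moeller, Ferreira, Lu, Foster, and Silva showed that they can be learned from membership and equivalence queries. Their theorem guarantees termination and leaves the query complexity open. With the same teacher, we prove that $\Theta(s\log(s+k))$ queries are necessary and sufficient for automata of size $s$ over $k$ header fields, whatever the number of header values. We also give a learner whose running time is polynomial in a canonical size measure of the target language. This time is polynomial in $s$ for every fixed $k$. For dup-free programs it is polynomial in both $s$ and $k$, whereas the earlier algorithm can need exponentially many queries. Finally, we prove without complexity assumptions that no learner runs in time $g(k)\cdot\mathrm{poly}(s)$, for any function $g$. Under a cryptographic assumption, our worst-case time bound is optimal up to a polynomial.

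## 1 Introduction

Verifying a network requires a model of it, and such a model is often missing or out of date. Active learning builds one by experiment. In Angluin's framework [3], a learner asks whether individual behaviors are possible and submits conjectures, which a teacher accepts or refutes with a counterexample. For deterministic finite automata (DFAs), the cost is polynomial in the size of the smallest model.

NetKAT [2] describes a network by the set of packet traces it can produce. With $k$ header fields ranging over a set $V$, there are $|V|^k$ packets. Each step also hands its output packet to the next step, so an explicit automaton is huge in both its alphabet and its state space. Symbolic NetKAT automata (SNKAs) [17] avoid both costs by labeling transitions with decision diagrams called Symbolic Packet Programs (SPPs).

Moeller et al. [16] gave the first learner for SNKAs, NKL\*. Their main theorem states that it terminates with a correct automaton for every regular target. The proof counts errors in terms of the explicit packet space, and a more precise analysis is left as future work. The polynomial guarantees they mention, for DFAs and for packet-state automata, refer to representations of size at least $|V|^k$. The question is thus whether a network with a small symbolic description is also cheap to learn.

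We show that the answer is yes for the number of queries. For running time it is yes in several broad cases and no in general. All results use the teacher of [16], with arbitrary counterexamples. Our contributions are the following.

- **A field-level Myhill-Nerode theorem** (Section 3). We attach a canonical size $N(L)$ to every regular language $L$ and bound it in terms of any SNKA for $L$, independently of $|V|$.
- **A learner that is polynomial in this size** (Section 4). It makes at most $2N(L)+1$ equivalence queries. It runs in polynomial time for any fixed number of fields, for dup-free programs, and for prefix-routed networks. On a family where NKL\* needs $2^{k-1}$ equivalence queries, it needs $O(k)$.
- **The query complexity, up to a constant factor** (Section 5). If computation is free, SNKAs of size $s$ can be learned with $O(s\log(s+k))$ queries, and this is optimal.
- **Lower bounds on time** (Section 6). No learner combines polynomially many queries with conjectures of polynomial size. This holds unconditionally, even though the transition labels alone are learnable in polynomial time. Under a cryptographic assumption, the worst-case bound of Section 4 can be improved at most polynomially.

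Proofs that are not given in the text appear in Appendix A.

## 2 Background on Symbolic NetKAT Automata

Fix ordered fields $f_1,\dots,f_k$ with $k\ge1$, and a finite set of values $V\supseteq\{0,1\}$. The set of packets is $\mathsf{Pk}=V^k$. A *trace* with $\ell\ge1$ steps is a sequence of packets $\alpha_0\cdots\alpha_\ell$, that is, a guarded string with its dups omitted. A language is a set of traces. It is *dup-free* if all its traces have one step. Copying or comparing a value takes unit time, and logarithms are to base 2.

### 2.1 Symbolic Packet Programs

An SPP is a leaf $\bot$ or $\top$, or an inner node $\mathsf{SPP}(f_i,b,m,d)$. Here $b$ is a finite map from values to finite maps from values to SPPs, $m$ is a finite map from values to SPPs, and $d$ is an SPP. Children mention only fields after $f_i$. Nodes are shared, so SPPs are acyclic graphs [17].

Suppose $p$ mentions no field before $f_i$. Its *derivative* for input value $x$ and output value $y$ at field $f_i$ is defined as follows. If $p=\mathsf{SPP}(f_i,b,m,d)$, then

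$$
\partial_i(p,x,y)=\begin{cases}
b[x][y] & x\in\operatorname{dom} b,\ y\in\operatorname{dom} b[x],\\
m[y] & x\notin\operatorname{dom} b,\ y\in\operatorname{dom} m,\\
d & x\notin\operatorname{dom} b,\ y\notin\operatorname{dom} m,\ x=y,\\
\bot&\text{otherwise.}
\end{cases}
$$

For any other $p$, the derivative is $p$ if $x=y$ and $\bot$ otherwise. An SPP *accepts* $(\alpha,\beta)$ if taking derivatives along $(\alpha.f_i,\beta.f_i)$ for $i=1,\dots,k$ yields $\top$.

### 2.2 Symbolic Automata

**Definition 2.1.** An SNKA is a tuple $\mathcal M=(Q,q_0,\delta,\varepsilon)$ with a finite state set $Q$, a start state $q_0$, transition SPPs $\delta(q)(q')$, and observation SPPs $\varepsilon(q)$. It must be deterministic: transitions from one state to two different states accept no common pair. It accepts $\alpha_0\cdots\alpha_\ell$ if there are states $q_1,\dots,q_{\ell-1}$ such that $\delta(q_{j-1})(q_j)$ accepts $(\alpha_{j-1},\alpha_j)$ for $1\le j<\ell$, and $\varepsilon(q_{\ell-1})$ accepts $(\alpha_{\ell-1},\alpha_\ell)$. Languages accepted by SNKAs are *regular*.

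The *size* $|\mathcal M|$ is the total number of states, transitions other than $\bot$, inner SPP nodes, and keys in those nodes. Let $C_i$ be the set of values occurring as keys in nodes for $f_i$, and let $c_i=|C_i|$. The *abstraction* of a packet replaces each value of $f_i$ outside $C_i$ by a symbol $*$. The number of abstractions is at most

$$P=\prod_{i=1}^k(c_i+1)\le\Big(1+\frac{|\mathcal M|}{k}\Big)^k .$$

The following facts are immediate from the definition of $\partial_i$. They do not use determinism.

**Lemma 2.2.** *Let $p$ be an SPP of $\mathcal M$.*

1. *If $p$ accepts $(\alpha,\beta)$ and $\beta.f_i\ne\alpha.f_i$, then $\beta.f_i\in C_i$.*
2. *Acceptance by $p$ is unchanged if a permutation of $V$ that fixes $C_i$ pointwise is applied to field $f_i$ of both packets.*

### 2.3 The Teacher

The teacher holds a regular language $L$. A membership query asks whether a trace is in $L$. An equivalence query submits an SNKA. The teacher accepts it if its language is $L$, and otherwise returns any trace in the symmetric difference. The learner knows only $k$ and $V$, and it finishes when a conjecture is accepted.

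As usual, a time bound must hold at every point of the run. In such bounds, $\ell$ is the number of steps of the longest counterexample received so far.

## 3 A Field-Level Myhill-Nerode Theorem

The Myhill-Nerode relation of [16] never identifies prefixes that end in different packets. To remove this restriction, we describe a trace by its initial values and the changes made to them. A field that is merely passed along then need not be remembered.

Given $L$, let $W_i$ be the set of values $y$ such that some step of some trace in $L$ changes $f_i$ from a different value to $y$. An *action* for $f_i$ is an element of $W_i\cup\{\mathsf{keep}\}$.

**Definition 3.1 (Scripts).** A *script* is a word consisting of a first block $x_1a_1\cdots x_ka_k$ and zero or more later blocks of the form $a_1\cdots a_k$. Each $x_i$ is a value, and each $a_i$ is an action for $f_i$. The trace $\mathsf{tr}(u)$ of a script $u$ starts at the packet $(x_1,\dots,x_k)$ and has one step per block. In that step, $\mathsf{keep}$ leaves its field unchanged and an action $y\in W_i$ sets it to $y$.

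Conversely, the *encoding* $\mathsf{enc}(w)$ of a trace has the same layout, with $\mathsf{keep}$ for every unchanged field and the new value for every changed field. Call $w$ *admissible* if all new values of $f_i$ lie in $W_i$, for every $i$. In that case $\mathsf{enc}(w)$ is a script with trace $w$. Every trace of $L$ is admissible.

A *prefix* means a prefix of a script. Its *type* records the role of the next letter:

- $(\mathsf{read},i)$ for the initial value $x_i$;
- $(\mathsf{first},i)$ for the action $a_i$ of the first block;
- $(\mathsf{later},i)$ for the action $a_i$ of a later block.

Scripts are exactly the prefixes of type $(\mathsf{later},1)$. Prefixes of the same type are completed to scripts by the same suffixes. Put $\chi(u)=1$ if $u$ is a script with $\mathsf{tr}(u)\in L$, and $\chi(u)=0$ otherwise. Define a right congruence on prefixes by

$$u\equiv u'\iff u,u'\text{ have the same type and }\chi(ue)=\chi(u'e)\text{ for all }e .$$

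A prefix $u$, or its class, is *live* if $\chi(ue)=1$ for some $e$.

**Definition 3.2 (Script size).** Let $[u]$ be a live class. If its next letter is an action, $\deg[u]$ is the number of actions $a$ for which $ua$ is live. If it has a read type, partition the values $x\in V$ by the class of $ux$ and fix a largest part. The values outside that part are the *exceptions* of $[u]$, and $\deg[u]$ is their number. The *script size* of $L$ is

$$N(L)=\sum_{[u]\text{ live}}(1+\deg[u]).$$

**Example 3.3.** The program $\mathsf{dup}^\star$ denotes all traces in which the packet never changes. Its packet-state automaton in [16] has at least $|V|^k$ states. Here every $W_i$ is empty and each type has one live class, so $N(L)=5k$.

We need one more notion for headers that are inspected but never modified. Let $R$ be a nonempty set of fields with $W_i=\emptyset$. For $h\in V^R$, let $L_h$ consist of the traces of $L$ with values $h$ on $R$, projected to the remaining fields. Two assignments to the first $j$ fields of $R$ are *interchangeable* if every common completion gives them the same language $L_h$. The *width* $\omega$ of $R$ is the largest number of interchangeability classes over $0\le j\le|R|$.

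**Theorem 3.4 (Field-level Myhill-Nerode).** *Let $L$ be accepted by an SNKA with $n$ states and size $s$, and put $B=\prod_i(|W_i|+1)$.*

1. *We have $W_i\subseteq C_i$, hence $B\le P$, and $N(L)\le 9knPB$.*
2. *If $L$ is dup-free, then $N(L)=O(s^3+ks)$.*
3. *For $R$ as above, the bound $9knPB$ remains valid with $P$ replaced by $\omega\,(1+\max_{i\in R}c_i)\prod_{i\notin R}(c_i+1)$.*

## 4 Learning in Time Polynomial in the Script Size

Our first learner discovers the classes of $\equiv$ and turns them into SNKAs. It does not know the sets $W_i$. Every letter it uses comes from a counterexample, and it evaluates $\chi(u)$ by a membership query for $\mathsf{tr}(u)$.

### 4.1 The Observation Table

**Definition 4.1 (Script table).** A table consists of:

- a finite set $S$ of prefixes, containing the empty word $\lambda$;
- for each type $\tau$, a finite set $E_\tau$ of suffixes that complete prefixes of type $\tau$ to scripts, with $\lambda\in E_{(\mathsf{later},1)}$;
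- for each $u\in S$, a set $A_u$ of *listed* letters $a$, for which $ua$ is a prefix.

For a prefix $u$ of type $\tau$, $\mathsf{row}(u)$ is the function $e\mapsto\chi(ue)$ on $E_\tau$. The rows of members of $S$ must be nonzero, and distinct members of the same type must have distinct rows. The *weight* of the table is $|S|+\sum_{u\in S}|A_u|$.

Let $\mathsf{rep}(v)=\bot$ if $\mathsf{row}(v)$ is zero. Otherwise, let $\mathsf{rep}(v)$ be the member of $S$ with the type and row of $v$; it is undefined if there is none. The table is *closed* if $\mathsf{rep}(ua)$ is defined for all $u\in S$ and $a\in A_u$. We close a table by adding offending prefixes $ua$ to $S$ one at a time. A new member of $S$ starts with no listed letters.

In a closed table, consider $u\in S$ of read type. Each $x\in A_u$ casts a vote for $\mathsf{rep}(ux)$. Let $\mathsf{default}(u)$ be a candidate with the most votes, or $\bot$ if there are no votes. Set $\mathsf{next}(\bot,a)=\bot$ and

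$$
\mathsf{next}(u,a)=\begin{cases}
\mathsf{rep}(ua)&a\in A_u,\\
\mathsf{default}(u)&a\notin A_u\text{ and }u\text{ has a read type},\\
\bot&\text{otherwise.}
\end{cases}
$$

The table *accepts* a trace $w$ if running $\mathsf{next}$ from $\lambda$ on $\mathsf{enc}(w)$ ends in some $u\in S$ with $\chi(u)=1$. Unlisted actions lead to $\bot$, so accepted traces are admissible. Hence every counterexample to the table, positive or negative, is admissible.

The first lemma shows that tables give legal conjectures of small size.

**Lemma 4.2.** *From a closed table of weight $T$, one can build in time polynomial in $T$ and $k$ an SNKA of size $O(T^4)$ that accepts the same traces.*

### 4.2 The Learning Algorithm

The learner begins by conjecturing the empty language. If it receives a counterexample $w$, it sets $S=\{\lambda\}$, $E_{(\mathsf{read},1)}=\{\mathsf{enc}(w)\}$, and $E_{(\mathsf{later},1)}=\{\lambda\}$, with all other sets empty. This is a table because $w\in L$. It then repeats the following steps.

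1. Close the table and conjecture the SNKA of Lemma 4.2. Stop if it is accepted.
2. Let $a_1\cdots a_h$ encode the counterexample. Put $u_0=\lambda$ and $u_j=\mathsf{next}(u_{j-1},a_j)$. Let $g(j)=\chi(u_ja_{j+1}\cdots a_h)$, with $g(j)=0$ if $u_j=\bot$. Find $j$ with $g(j-1)\ne g(j)$ by binary search.
3. Put $u=u_{j-1}$, $a=a_j$, and $e=a_{j+1}\cdots a_h$.
   - If $\mathsf{rep}(ua)=u_j$, add $ua$ to $S$ and add $e$ to the suffix set for the type of $ua$.
   - Otherwise, including when $\mathsf{rep}(ua)$ is undefined, add $a$ to $A_u$.

Step 2 is the search of Rivest and Schapire [20]. It succeeds because $g(0)$ is the target's verdict on the counterexample and $g(h)$ is the table's verdict. Each $u_j\neq\bot$ has the type of $a_1\cdots a_j$, so all queried words are scripts. In step 3 we have $u\ne\bot$, since otherwise $g(j-1)=g(j)=0$.

### 4.3 Correctness of the Learner

Every counterexample enlarges the table.

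**Lemma 4.3.** *Step 3 and closing preserve the conditions of Definition 4.1. Step 3 increases the weight by one.*

The vote prevents the learner from listing too many values with the same behavior. This is why $|V|$ does not enter the bounds.

**Lemma 4.4.** *Throughout the run, $|A_u|\le2\deg[u]+1$ for every $u\in S$, and the weight is at most $2N(L)$.*

**Theorem 4.5.** *Let $L$ be regular and $N=N(L)$. The learner terminates with an SNKA for $L$ after at most $2N+1$ equivalence queries and*

$$2N^2+2N\lceil\log(k(\ell+1))\rceil$$

*membership queries. Its running time is polynomial in $N$, $k$, and $\ell$.*

*Proof.* If $L$ is empty, the first conjecture succeeds. Otherwise, the first counterexample creates a table of weight 1. By Lemmas 4.3 and 4.4, there are at most $2N$ counterexamples in total.

Rows are needed only for members of $S$ and their listed extensions; the prefix $ua$ examined in step 3 becomes one of these. There are at most $2N$ such prefixes. Each $E_\tau$ starts with at most one suffix and grows only when $S$ grows, so $|E_\tau|\le|S|\le N$. With cached answers, the rows cost at most $2N^2$ queries. Each binary search costs at most $\lceil\log(k(\ell+1))\rceil$ more.

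Every member of $S$ other than $\lambda$ extends an earlier member by one letter, so it has length less than $N$. Suffixes have length at most $k(\ell+1)$. The time bound now follows from Lemma 4.2. ∎

Combining Theorems 3.4 and 4.5 gives bounds in terms of the target automaton.

**Corollary 4.6.** *SNKAs of size $s$ are learnable in time polynomial in $s$, $k$, $P$, and $\ell$. For every fixed $k$, this is polynomial in $s$ and $\ell$. Dup-free targets are learnable in time polynomial in $s$, $k$, and $\ell$.*

The fixed-$k$ case includes the benchmark networks of [16], which have three fields.

### 4.4 Examples

Theorem 3.4(3) covers networks with many fields. Consider a program $p_{\rm in}\cdot(d\cdot\mathsf{dup})^\star\cdot p_{\rm out}$ with dup-free $p_{\rm in}$, $d$, and $p_{\rm out}$. Its fields are a switch, a port, and the bits of an address in order of significance. Call it *prefix-routed* if it never assigns to the address, and inspects it only by asking whether it begins with a string from a fixed list. Longest-prefix forwarding has this form.

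**Proposition 4.7.** *A prefix-routed network with $\sigma$ switches, $\pi$ ports, and $\rho$ listed strings, all at least 1, has script size $O(k\rho\sigma^2\pi^2)$. It is therefore learnable in polynomial time.*

The next example shows that the improvement does not come from a better analysis alone.

**Proposition 4.8.** *Let $V=\{0,1\}$, and let the target be the dup-free test that an even number of fields equal 1. It has size $O(k)$. Against every teacher, NKL\* makes at least $2^{k-1}$ equivalence queries, while the learner above makes at most $16k+3$.*

## 5 Learning with Optimally Few Queries

If only queries are counted, the factor $P$ can be removed entirely. A majority vote over all automata of size $s$ would pay $\log|V|$ queries for each unknown constant. We avoid this by leaving constants unnamed until they appear in a counterexample.

### 5.1 The Learning Algorithm

A *$t$-template* is an automaton of size at most $t$, possibly nondeterministic, whose keys are values or placeholders $z_1,\dots,z_t\notin V$. It accepts traces over $V$ as in Definition 2.1, so placeholders match nothing. A *refinement by a trace $w$* replaces one or more of its placeholders by distinct values that occur in $w$ but not in the template.

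The learner works in phases $t=1,2,4,\dots$. Phase $t$ maintains a weighted multiset of templates, the *pool*. Initially the pool holds, with weight 1, every $t$-template whose keys are all placeholders, up to renaming of states and nodes. Put $\eta=1/(5t(t+k))$ and repeat:

1. Conjecture the set of traces accepted by more than half of the total weight. Stop if the conjecture is accepted.
2. If the counterexample $w$ contains more than $t+k$ distinct values, abandon the phase.
3. Form a new pool. Keep the old templates that classify $w$ correctly. Also add every refinement by $w$ of every old template, multiplying its weight by $\eta^j$ when $j$ placeholders are replaced.
4. If the total weight is below $\eta^t$, abandon the phase.

Step 1 is a legal query. The subset and product constructions give a deterministic automaton over packet pairs, and every set of packet pairs is described by an SPP because $V$ is finite.

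### 5.2 Correctness and Optimality

The first lemma bounds the length of a phase and identifies a phase that must succeed.

**Lemma 5.1.** *Phase $t$ makes $O(t\log(t+k))$ queries. If the target has an SNKA of size at most $t$, the phase is not abandoned.*

A family of automata *shatters* a set of traces if it realizes every pattern of acceptance on that set.

**Lemma 5.2.** *For all $k\ge1$ and all $s$ above an absolute constant, SNKAs of size at most $s$ shatter a set of $\Omega(s\log(s+k))$ traces.*

**Theorem 5.3.** *There is a deterministic learner that learns every SNKA of size $s$ with $O(s\log(s+k))$ equivalence queries and no membership queries. Conversely, for $s$ as in Lemma 5.2, every deterministic learner needs $\Omega(s\log(s+k))$ queries in total on some target of size at most $s$. The constants do not depend on $k$ or $V$.*

*Proof.* The first phase with $t\ge s$ has $t<2s$. Summing Lemma 5.1 over the phases gives the upper bound.

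The lower bound uses a standard adversary (compare [15]). Take a shattered set of $D$ traces, and let $\mathcal U$ contain one target for each of the $2^D$ patterns. As long as $|\mathcal U|>2^{0.82D}$, some trace of the set is accepted by between $1/4$ and $3/4$ of $\mathcal U$. Otherwise subadditivity of entropy would give $\log|\mathcal U|\le D\,H(1/4)<0.82D$, where $H$ is the binary entropy.

Answer an equivalence query with such a trace, and a membership query with the majority answer. Then discard the targets that are inconsistent with the answer. Each query retains at least a quarter of $\mathcal U$, so at least $0.09D$ queries are needed. ∎

## 6 Polynomial-Time Learning Is Impossible in General

The learner of Section 5 submits very large conjectures. We now show that every learner with few queries must sometimes submit large ones.

### 6.1 An Unconditional Lower Bound

Let $\nu$ be a prime with $\mathbb F_\nu=\{0,\dots,\nu-1\}\subseteq V$. Let $k=2r$, and consider the linear space of packets

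$$\mathcal C=\{(x,x):x\in\mathbb F_\nu^r\}.$$

It has $\nu^r$ elements, and each is determined by its first $r$ fields and also by its last $r$ fields. Write $\alpha^{j}$ for $j$ copies of $\alpha$. For $t\ge1$ and $\mathbf a=(a_1,\dots,a_t)\in(\mathcal C^\perp)^t$, define

$$
L_{\mathbf a}=\{\alpha^{t+1}:\alpha\in\mathbb F_\nu^k,\ \langle a_j,\alpha\rangle=0\text{ for all }j\},\qquad
L_*=\{\alpha^{t+1}:\alpha\in\mathcal C\}.
$$

Let $\varphi_j$ be the test "$\alpha\in\mathbb F_\nu^k$ and $\langle a_j,\alpha\rangle=0$". It has an SPP with one node for each field and partial sum, and $O(\nu)$ keys per node. A chain of $t$ states with transitions $\varphi_1,\dots,\varphi_{t-1}$ and final observation $\varphi_t$ accepts $L_{\mathbf a}$. Its size is $O(tk\nu^2)$.

These small targets approximate $L_*$, but no small automaton accepts $L_*$ itself.

**Lemma 6.1.** *An SNKA that agrees with $L_*$ on all traces of the form $\alpha^{t+1}$ has size at least $\nu^{k/(4t)}$.*

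**Theorem 6.2.** *Consider any learner, possibly randomized and of unlimited computational power. There are a target $L_{\mathbf a}$ and a teacher for it such that, with probability at least $1/2$, the learner cannot finish without making more than $\nu^t/2$ queries or submitting a conjecture of size at least $\nu^{k/(4t)}$. Until then, all counterexamples have $t$ steps.*

*Proof.* Call a conjecture small if its size is below $\nu^{k/(4t)}$. Define a reference teacher that answers membership queries according to $L_*$. It answers a small conjecture with the first trace $\alpha^{t+1}$, in a fixed order, on which the conjecture differs from $L_*$. Lemma 6.1 guarantees such a trace.

Fix the learner's coins. Run it against the reference teacher for at most $\lfloor\nu^t/2\rfloor$ queries, stopping at any conjecture that is not small. Each answer concerns one trace, and it is a valid answer for $L_{\mathbf a}$ if $L_{\mathbf a}$ and $L_*$ agree on that trace.

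Now choose $\mathbf a$ uniformly. We always have $L_*\subseteq L_{\mathbf a}$. For $\alpha\in\mathbb F_\nu^k\setminus\mathcal C$, the map $a\mapsto\langle a,\alpha\rangle$ is a nonzero linear form on $\mathcal C^\perp$. Hence $\alpha^{t+1}\in L_{\mathbf a}$ with probability $\nu^{-t}$. The two languages agree on all other traces. By a union bound, all the reference answers are valid for $L_{\mathbf a}$ with probability at least $1/2$.

Let the teacher for $L_{\mathbf a}$ give the reference answer whenever it is defined and valid, and any correct answer otherwise. With probability at least $1/2$, it reproduces the reference run, in which no conjecture is accepted. Averaging over the coins yields one fixed $\mathbf a$ with this property. ∎

**Corollary 6.3.** *No learner for SNKAs runs in time $g(k)\cdot\mathrm{poly}(s,\ell,|V|)$, for any function $g$. For $V=\{0,1\}$, learning requires time $2^{\Omega(s^{1/3})}$ on targets with $k\le s$.*

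*Proof.* Take $k=4t^2$ and $V=\mathbb F_\nu$. Either outcome of Theorem 6.2 costs time $\Omega(\nu^t)$, while $s=O(t^3\nu^2)$ and $\ell\le t$. For the first claim, fix $t$ larger than twice the degree of the polynomial and let $\nu$ grow. For the second, fix $\nu=2$ and let $t$ grow. ∎

**Remark.** The hard targets are chains of packet filters, and two states suffice to express them. If $V\supseteq\{0,\dots,t\}$, add a first field $\mathsf{sw}$ and use

$$\mathsf{sw}{=}0\cdot(d\cdot\mathsf{dup})^\star\cdot\mathsf{sw}{=}t,\qquad d=\sum_{j=1}^t(\mathsf{sw}{=}j{-}1)\cdot\varphi_j\cdot(\mathsf{sw}{\leftarrow}j).$$

The traces now have $t+1$ steps and a fixed sequence of switch values. The same proofs give the size bound $\nu^{k/(4t+4)}$.

### 6.2 A Conditional Bound Matching the Learner

With about $\nu$ constants per field, the lower bound above is $\nu^{\Omega(\sqrt k)}$, while Corollary 4.6 gives $\nu^{O(k)}$. We can close this gap under an assumption.

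**Assumption PRF.** There are an integer $h\ge1$ and, for each $\kappa$, a distribution on functions $F:\{0,1\}^\kappa\to\{0,1\}$ with two properties. Each $F$ has a branching program of size $\kappa^{O(1)}$. Every randomized oracle algorithm running in time $2^{\kappa^{1/h}}$ distinguishes $F$ from a uniformly random function with advantage below $1/2$, for all large $\kappa$.

The Naor-Reingold functions [19] lie in $\mathsf{TC}^0$ and so have branching programs of polynomial size. The assumption therefore holds if they are subexponentially secure.

**Theorem 6.4.** *Assume PRF, and fix $V$ with $|V|=\nu\ge2$. Consider a deterministic learner whose running time is polynomial in $s$, $k$, $P$, and $\ell$. For all large $k$, there are a target with $s=k^{O(1)}$ and $P\le\nu^k$, and a teacher for it, against which the learner makes more than $\nu^k/3$ queries.*

Thus, under PRF, the running time in Corollary 4.6 cannot be reduced to $P^{1-\gamma}\,\mathrm{poly}(s,k,\ell)$ for any $\gamma>0$.

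## 7 Related Work

**Learning for NetKAT.** The closest work is [16], which introduced the problem, the teacher, and the packet-level Myhill-Nerode theorem. Theorems 4.5 and 5.3 strengthen its termination theorem to quantitative bounds. We know of no earlier bound for SNKAs or SPPs that is polynomial in the symbolic size. The NP-hardness result in [16] concerns finding a smallest SPP consistent with given examples. Corollary 4.6 shows that it does not obstruct active learning of SPPs.

**Learning symbolic automata and decision diagrams.** Our table follows Angluin [3] and Rivest and Schapire [20]. Reading one variable at a time is standard in learning decision diagrams [11, 18]. Sending unlisted values to the largest observed class is the rule of Drews and D'Antoni [9] for equality predicates. What we add is the script encoding, which makes these techniques apply despite the carry-on packet, together with its size analysis. Grouping headers by behavior is familiar from network verification [22].

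Argyros and D'Antoni [6] obtain efficient learners for symbolic finite automata from efficient learners for their labels. Corollaries 4.6 and 6.3 show that this transfer fails for NetKAT. The negative result of Fisman, Frenkel, and Zilles [10] is different in kind, since its hardness comes from the labels themselves.

**Query bounds.** Section 5 uses weighted majority voting [14]. Naming constants only when they appear is in the spirit of the infinite-attribute model [7]. Counting and shattering bounds for DFAs over a fixed alphabet appear in [8, 13].

**Lower bounds.** The adversary in Theorem 6.2 belongs to the method of approximate fingerprints and certificates [4, 12]. The hard family adapts Ablayev and Karpinski's separation of randomized from read-many-times ordered branching programs [1]. In our setting, the carry-on packet supplies the repeated reads. Theorem 6.4 follows the established use of cryptography against learning [5, 21].

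## 8 Conclusion

Learning symbolic NetKAT automata takes $\Theta(s\log(s+k))$ queries, regardless of the number of header values. Polynomial time is attainable for a fixed number of fields, for dup-free programs, and for prefix-routed networks. It is impossible in general.

Some questions remain. The gap between the exponents $\sqrt k$ and $k$ is closed only conditionally. The conjectures of Section 4 have size polynomial in $N(L)$, but they need not have the fewest states, and we have not evaluated that learner experimentally. We also do not know whether targets whose traces have a fixed number of steps, greater than one, are learnable in polynomial time.

## A Omitted Proofs

### A.1 Bounds on the Script Size

**Proof of Theorem 3.4.** Lemma 2.2(1) gives $W_i\subseteq C_i$. Write $w_i=|W_i|$ and $B_i=\prod_{j<i}(w_j+1)$.

We first note a symmetry. Two packets with the same abstraction are related by permutations, one for each field $f_i$, that fix $C_i$ pointwise. These permutations commute with all actions, because actions write only values in $C_i$. Now start in a given state and apply a given nonempty sequence of action blocks to a packet. By Lemma 2.2(2), acceptance of the resulting trace depends only on the abstraction of that packet.

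*(1)* We bound the contribution of each type to $N(L)$.

*Type $(\mathsf{read},i)$.* By the symmetry, a class is determined by the abstractions of $x_1,\dots,x_{i-1}$ and the actions $a_1,\dots,a_{i-1}$. There are at most $B_i\prod_{j<i}(c_j+1)$ classes. All values outside $C_i$ lead to the same next class, so the degree is at most $c_i$. The contribution is at most $PB$.

*Type $(\mathsf{first},i)$.* In the same way there are at most $PB_i$ classes. Each has $1+\deg\le w_i+2\le2(w_i+1)$. The contribution is at most $2PB$.

*Type $(\mathsf{later},i)$.* A prefix $u$ consists of complete blocks, describing a trace $\alpha_0\cdots\alpha_j$, followed by $i-1$ actions. Follow the transitions of the automaton along these $j$ steps.

- If this reaches a state $q$, then $q$ is unique. The class of $u$ is determined by $q$, the abstraction of $\alpha_j$, the $i-1$ actions, and the bit $\chi(u)$.
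- If no state is reached, then $\chi(ue)=0$ for all $e\ne\lambda$. This gives at most one more live class.

There are thus at most $2nPB_i+1\le3nPB_i$ live classes. Each has $1+\deg\le2(w_i+1)$, so they contribute at most $6nPB$.

Summing over the three kinds of type and over $i$ gives $N(L)\le9knPB$.

*(2)* Here $L$ is the set of pairs accepted by $\varepsilon(q_0)$. A prefix of type $(\mathsf{read},i)$ fixes the input and output values of the first $i-1$ fields. Its class is determined by the corresponding derivative of $\varepsilon(q_0)$. For a live prefix this derivative is an inner node or $\top$, so there are at most $s$ live classes, each of degree at most $c_i$.

Since $\equiv$ is a right congruence, there are at most $s(c_i+1)$ live classes of type $(\mathsf{first},i)$, each of degree at most $c_i+1$. The later types have at most one live class, of degree 0. As $\sum_ic_i\le s$, the total is $O\big(s\sum_i(c_i+1)^2\big)=O(s^3+ks)$.

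*(3)* Scripts never change a field of $R$. Replace the initial $R$-values that occur in a prefix by an interchangeable assignment. For every completion, this preserves both the language $L_h$ and the history of the other fields. It therefore preserves the class of the prefix.

We may thus count only prefixes whose $R$-values are one of at most $\omega$ representatives for each type. In the class counts of part (1), the fields of $R$ then contribute a factor of at most $\omega$. The degree at a type $(\mathsf{read},i)$ with $i\in R$ costs a further factor of at most $c_i+1$. ∎

### A.2 Correctness of the Script Learner

**Proof of Lemma 4.2.** For values $x,y$, let $a(x,y)$ be $\mathsf{keep}$ if $x=y$, and $y$ otherwise. For $u\in S$, define

$$
\mathsf{step}(u,x,y)=\begin{cases}
\mathsf{next}(\mathsf{next}(u,x),a(x,y))&u\text{ has type }(\mathsf{read},i),\\
\mathsf{next}(u,a(x,y))&u\text{ has type }(\mathsf{later},i).
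\end{cases}
$$

Let $K$ be the set of all listed values, so $|K|\le T$. If $y\notin K\cup\{x\}$, then $\mathsf{step}(u,x,y)=\bot$. For $x\notin K$, neither $\mathsf{step}(u,x,x)$ nor $\mathsf{step}(u,x,y)$ with $y\in K$ depends on $x$. Let $*$ be a formal unlisted value.

Let $X$ be a set of scripts in $S$. For each $u\in S$ of type $(\mathsf{read},i)$ or $(\mathsf{later},i)$, define $p_{u,X}=\mathsf{SPP}(f_i,b,m,d)$ by

$$
b[x][y]=\mathsf{child}(\mathsf{step}(u,x,y)),\quad
m[y]=\mathsf{child}(\mathsf{step}(u,*,y)),\quad
d=\mathsf{child}(\mathsf{step}(u,*,*)),
$$

where $x,y$ range over $K$. Here $\mathsf{child}(\bot)=\bot$. For $v\in S$ and $i<k$, $\mathsf{child}(v)=p_{v,X}$. For $i=k$, $\mathsf{child}(v)$ is $\top$ if $v\in X$ and $\bot$ otherwise.

The two observations about $K$ give $\partial_i(p_{u,X},x,y)=\mathsf{child}(\mathsf{step}(u,x,y))$ for all $x,y\in V$. So for $i=1$, the SPP $p_{u,X}$ accepts $(\alpha,\beta)$ exactly when the block encoding this step leads from $u$ into $X$.

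The states of the SNKA are $\lambda$, which is the start state, and the scripts in $S$. For a script $v\in S$, set $\delta(u)(v)=p_{u,\{v\}}$. No transition enters $\lambda$. Set $\varepsilon(u)=p_{u,X}$ for $X=\{v\in S:\chi(v)=1\}$. The automaton is deterministic because $\mathsf{step}$ is a function, and it accepts the same traces as the table. It has $O(T^2)$ nodes with $O(T^2)$ keys each, and the construction takes polynomial time. ∎

**Proof of Lemma 4.3.** Closing adds only prefixes with new nonzero rows. Adding a suffix cannot make a nonzero row zero or make distinct rows equal.

In step 3 we have $\chi(uae)=g(j-1)\ne g(j)$. Suppose first that $\mathsf{rep}(ua)=u_j$.

- If $u_j\in S$, the old row of $ua$ equals that of $u_j$. It is therefore nonzero and differs from the rows of all other members of that type. The suffix $e$ separates it from $u_j$.
- If $u_j=\bot$, the old row of $ua$ is zero, so it differs from the rows of all members of that type. The new row is nonzero because $\chi(uae)=1$.

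In both cases $ua$ is a new and valid member of $S$.

If $\mathsf{rep}(ua)$ is undefined or differs from $u_j=\mathsf{next}(u,a)$, then $a$ was not listed. Hence $A_u$ grows by one. ∎

**Proof of Lemma 4.4.** Members of $S$ are live and pairwise inequivalent, by the conditions on their rows.

Suppose an action $a$ is added to $A_u$. Then $\mathsf{next}(u,a)=\bot$, and $\mathsf{rep}(ua)$ is not $\bot$. So $\mathsf{row}(ua)$ is nonzero and $ua$ is live. Hence $|A_u|\le\deg[u]$ for these types.

Now let $u$ have a read type, and suppose a non-exception $a$ is added to $A_u$. Every listed non-exception $x$ satisfies $ux\equiv ua$. All such $x$ therefore vote for the same candidate, $\mathsf{rep}(ua)$. Since $a$ is being added, this candidate is not $\mathsf{default}(u)$. The winner thus receives votes only from exceptions, so it has at most $\deg[u]$ votes. It follows that at most $\deg[u]$ non-exceptions were listed before $a$.

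Consequently $A_u$ never contains more than $\deg[u]+1$ non-exceptions and $\deg[u]$ exceptions. The weight is at most $\sum_{u\in S}(2+2\deg[u])\le2N(L)$. ∎

**Proof of Proposition 4.7.** The program has a two-state SNKA with

$$\delta(q_0)(q_1)=p_{\rm in}\cdot d,\quad\delta(q_1)(q_1)=d,\quad\varepsilon(q_0)=p_{\rm in}\cdot p_{\rm out},\quad\varepsilon(q_1)=p_{\rm out}.$$

Compiling a dup-free program to an SPP introduces no new constants [17, Section 3.2]. Let $R$ be the set of address fields. Then $c_i\le2$ for $i\in R$, and both $B$ and $\prod_{i\notin R}(c_i+1)$ are at most $(\sigma+1)(\pi+1)$.

Consider assignments to the first $j$ address fields, and let $\rho'$ be the number of listed strings longer than $j$. At most $\rho'$ assignments are proper prefixes of listed strings. For every other assignment, the outcomes of all address tests are already determined by the longest listed string it matches, if any. These assignments form at most $\rho-\rho'+1$ classes. Hence $\omega\le\rho+1$, and Theorem 3.4(3) gives the bound. ∎

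**Proof of Proposition 4.8.** An SPP for the target needs two nodes per field. Each read type and each first type has at most two live classes, of degree at most 1. The later types have one live class, of degree 0. So $N(L)\le8k+1$, and Theorem 4.5 gives the upper bound.

For NKL\* we use two facts from its definition [16, Sections 5 and 6].

- An observation SPP is computed from a trie of labeled packet pairs with one level per field. Each child of the resulting root is $\bot$ or the conversion of an immediate subtrie. The subsequent canonicalization preserves semantics.
- A pair $(\alpha,\beta)$ enters such a trie only if the single packet $\beta$ is a suffix in the table for $\alpha$. This happens only when $\alpha,\beta$ are the last two packets of a counterexample.

We claim that a trie whose conversion is an even or odd parity test on $j\ge1$ fields contains at least $2^{j-1}$ pairs. For $j=1$, the trie must be nonempty. For $j\ge2$, the derivatives along $(0,0)$ and $(1,1)$ are the two different parity tests on $j-1$ fields. Neither is empty, so they are conversions of two different subtries. The claim follows by induction.

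In a correct conjecture, the observation SPP of the start state is the parity test on $k$ fields. So at least $2^{k-1}$ counterexamples precede it. ∎

### A.3 Query Complexity

**Proof of Lemma 5.1.** A template whose keys are placeholders is described by $O(t)$ numbers of magnitude $O(t+k)$. The initial weight is therefore $(t+k)^{O(t)}$.

In step 3, the templates that classify $w$ correctly carry at most half of the weight. Since $w$ has at most $t+k$ values, the refinements of a template have total relative weight at most

$$\sum_{j\ge1}\binom tj(t+k)^j\eta^j=\Big(1+\frac1{5t}\Big)^t-1\le e^{1/5}-1<\frac14 .$$

Each round thus multiplies the total weight by at most $3/4$. The phase ends within $O(t\log(t+k)+t\log(1/\eta))=O(t\log(t+k))$ rounds.

Now let $\mathcal M$ accept $L$ with $|\mathcal M|\le t$, and let $C=\bigcup_iC_i$, so that $|C|\le t$. By Lemma 2.2(1), neither $\mathcal M$ nor any template accepts a trace with more than $t+k$ distinct values. Such a trace is never a counterexample, so step 2 does not abandon the phase.

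Assign distinct placeholders to the elements of $C$. For $D\subseteq C$, let $\mathcal M_D$ be $\mathcal M$ with each key in $C\setminus D$ replaced by its placeholder. We claim that the pool always contains some $\mathcal M_D$ with weight $\eta^{|D|}$. Initially $D=\emptyset$. Given a counterexample $w$, let $D'$ be the set of values of $C\setminus D$ occurring in $w$.

- If $D'$ is empty, no replaced key is matched while reading $w$. So $\mathcal M_D$ classifies $w$ as $\mathcal M$ does, and it is kept.
- Otherwise, the refinement $\mathcal M_{D\cup D'}$ is added with weight $\eta^{|D|+|D'|}$.

The total weight therefore stays at least $\eta^t$, and step 4 does not abandon the phase. ∎

**Proof of Lemma 5.2.** We give two constructions.

First, let $r=2^d$ with $d\ge1$, and choose arbitrary $y^0,\dots,y^{r-1}\in\{0,1\}^d$. Consider a partial DFA over $\{0,1\}$ whose states are $q_0,\dots,q_{r-1}$ and the strings in $\{0,1\}^d$. From $q_j$, letter 0 leads to $q_{j+1}$ if $j<r-1$, and letter 1 leads to $y^j$. From a string $y_1\cdots y_d$, letter 0 leads to $y_2\cdots y_d0$. The accepting states are the strings beginning with 1. For $0\le j<r$ and $0\le b<d$, the word $0^j10^b$ is accepted exactly when $y^j_{b+1}=1$.

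Label each transition on letter $a$ by $f_1\leftarrow a$. Give accepting states the observation $\top$ and other states $\bot$. This is an SNKA of size $O(r)$. Associate with each word the trace that starts at the all-zero packet, performs these assignments, and repeats its last packet. These automata shatter $r\log r$ traces.

Second, let $d=\lfloor\log k\rfloor$, and choose arbitrary $i_0,\dots,i_{r-1}\in\{0,\dots,2^d-1\}$. Take a chain $q_0,\dots,q_{r-1}$ with transitions $\top$, and let $\varepsilon(q_j)$ be the test $f_{i_j+1}=1$. The size is $O(r)$. For $0\le b<d$, let $\gamma_b$ be the packet whose field $f_{i+1}$ holds bit $b$ of $i$. The trace $\gamma_b^{\,j+2}$ is accepted exactly when bit $b$ of $i_j$ is 1. These automata shatter $r\lfloor\log k\rfloor$ traces.

Take $r=\Theta(s)$ and use the better of the two constructions. ∎

### A.4 Lower Bounds on Time

**Proof of Lemma 6.1.** Let $\mathcal H$ be such an automaton. For $\alpha\in\mathcal C$, its accepting run on $\alpha^{t+1}$ uses $t-1$ transition SPPs and one observation SPP. Record the $t-1$ states entered. For each of the $t$ SPPs, also record its derivative along $(\alpha,\alpha)$ after the first $r$ fields. Each derivative is an inner node or $\top$. There are therefore at most $|\mathcal H|^{2t}$ possible records.

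Suppose $\alpha,\alpha'\in\mathcal C$ have the same record, so that their runs use the same SPPs. Let $\beta$ have the first $r$ fields of $\alpha$ and the last $r$ fields of $\alpha'$. On $(\beta,\beta)$, each of these SPPs reaches its recorded derivative as it does for $\alpha$, and continues to $\top$ as it does for $\alpha'$. So $\mathcal H$ accepts $\beta^{t+1}$, and hence $\beta\in\mathcal C$.

Either half determines an element of $\mathcal C$, so $\alpha=\beta=\alpha'$. Thus $|\mathcal H|^{2t}\ge\nu^r=\nu^{k/2}$. ∎

**Proof of Theorem 6.4.** Put $\kappa=k^{2h}$. For large $k$, encode packets injectively as $\kappa$-bit strings by writing each field in binary and padding with zeros. Let $T=k^{O(1)}$ bound the sizes of the branching programs in Assumption PRF, and define

$$L_F=\{\alpha^{T+2}:F(\alpha)=1\}.$$

To obtain an SNKA for $L_F$, let the sinks of the branching program loop, and use states (node, $j$) for $0\le j\le T$. Each transition keeps the packet and performs one step of the program, testing at most one field. The only observation other than $\bot$ is $\top$, at the accepting sink with $j=T$. The size is $k^{O(1)}$. One fixed value of $V$ can always be handled by the default case, so $c_i\le\nu-1$ and $P\le\nu^k$.

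Suppose that for infinitely many $k$ the learner learns every $L_F$, against every teacher, within $\nu^k/3$ queries. We build a distinguisher that simulates the learner using its oracle.

- A membership query for $\alpha^{T+2}$ is answered by one oracle call. Other traces are rejected.
- For an equivalence query, scan the packets in a fixed order and return the first trace $\alpha^{T+2}$ on which the conjecture disagrees with the oracle. If there is none, output 1.
- If the learner halts, exceeds $\nu^k/3$ queries, or exceeds its time bound for these targets, output 0.

This takes time $\nu^{O(k)}$, which is below $2^{k^2}=2^{\kappa^{1/h}}$ for large $k$. With oracle $F$, all simulated answers are valid for $L_F$. The learner must reach a correct conjecture within its bounds, so the output is 1.

Now let the oracle be uniformly random, and reveal its values as they are first needed. Call a newly revealed value a *head* if it is revealed in a scan and disagrees with the current conjecture, or if it is revealed by a membership query and equals 1. Conditioned on the past, each new value is a head with probability $1/2$. Each query produces at most one head, and output 1 requires all $\nu^k$ values to be revealed. The probability of output 1 is therefore at most

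$$\Pr\big[\mathrm{Bin}(\nu^k,1/2)\le\nu^k/3\big],$$

which tends to 0. The advantage exceeds $1/2$ for infinitely many $\kappa$, contradicting Assumption PRF. ∎
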